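\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks[4]

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{Q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\vn}{\varepsilon}
\newcommand{\IF}{\infty}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\prooftheo}[1]{\medskip\noindent\textbf{Proof of Theorem \ref{#1}}}
\newcommand{\prooflem}[1]{\noindent\textbf{Proof of Lemma \ref{#1}.}}
\newcommand{\QED}{\hfill $\Box$}

\title{\bf On Optimal Dividends and Taxes for Risk Processes with fBm Input}
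\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Let the profit of a company be a fractional Brownian motion with Hurst index $H\in(0,1)$ and positive drift. Paying out a fixed share $\gamma$ of each new record of the profit gives the $\gamma$-reflected risk process. Here the payments are chosen adaptively to maximize their expected discounted total until ruin, and the discount rate $\delta$ tends to zero. For unrestricted payments (de Finetti's problem) and sufficiently large initial capital, we determine the value function up to an additive error $o((\log 1/\delta)^{(2H-1)/(2-2H)})$. To this accuracy it is attained by reflection at an explicit barrier that moves with the forecast of future losses. Unless $H=1/2$, the best constant barrier is asymptotically more costly by an explicit factor. For loss-carry-forward taxes with adapted rates in $[0,1]$ and freely chosen initial capital, we find the minimal cost to first order. At this order, forecasting lowers the cost if and only if $H>H^*\approx0.857$.

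\section{Introduction}

Let $\{X(t),t\in\R\}$ be a fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$, that is, a continuous centered Gaussian process with $X(0)=0$ and $\E(X(t)-X(s))^2=|t-s|^{2H}$. Fix $c>0$ and put
$$S(t)=ct-X(t),\qquad M(t)=\sup_{s\in[0,t]}S(s),\qquad t\ge0.$$
A company with initial capital $u$ that hands over the share $\gamma\in[0,1]$ of each new record of its profit $S$ has surplus $u+S(t)-\gamma M(t)=u-W_\gamma(t)$, where $W_\gamma$ is the $\gamma$-reflected process with input $X(t)-ct$. These payments are the loss-carry-forward tax of \cite{AH07}. For $\gamma=1$ they are dividends paid at a constant barrier.

For such fixed rules the risk of ruin is well understood as $u\to\IF$. See \cite{HP99} for $\gamma=0$, \cite{Pit01} for the storage process associated with $\gamma=1$, and \cite{HJP13,HJ14,DHL17} for $\gamma\in(0,1)$. Our starting point is the paper of Liu, Hashorva and Ji \cite{LHJ14}, who found the ruin probability and the law of the ruin time over horizons that depend on $u$. These results measure the damage done by a given payment rule. They leave open how much can be paid, and when.

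To formulate this question, let $(\GG_t)_{t\ge0}$ be the augmented filtration generated by $\{X(s),s\le t\}$. A {\it strategy} is an adapted, non-decreasing, right-continuous process $D$ with $D(0-)=0$. Its surplus and {\it ruin time} are
$$R(t)=u+S(t)-D(t),\qquad \tau=\inf\{t\ge0:R(t)<0\}.$$
No payment may exceed the surplus, so we require $R(\tau)=0$ on $\{\tau<\IF\}$. For a discount rate $\delta>0$ set
$$J_\delta(u,D)=\E\int_{[0,\tau]}e^{-\delta t}dD(t),\qquad V_\delta(u)=\sup_DJ_\delta(u,D).$$
Finding $V_\delta$ is de Finetti's problem \cite{dF57}. The capital and the expected discounted profit are together worth $u+c/\delta$. We call the part that is lost,
\begin{equation}\label{cost}
C_\delta(u,D)=u+\frac c\delta-J_\delta(u,D),
\end{equation}
the {\it cost} of $(u,D)$. It consists of the interest on the retained surplus and the profit lost through ruin.

For Brownian input a constant barrier is optimal \cite{JS95,AT97}. L\'evy input is treated in \cite{APP07,Loe08}, renewal models in \cite{Miao26}, and taxes with variable rates in \cite{AH07,KZ09,WH12}. For $H\ne1/2$ the input is neither a Markov process nor a semimartingale, and the state of the problem is the whole past. Other control problems with fBm noise have been studied: the choice of a constant service rate in a queue \cite{GRW10}, linear-quadratic control \cite{DP13}, and tracking under proportional costs \cite{Aut26}. The idea of correcting a control by a forecast appears in \cite{DP13} and, for base-stock levels, in \cite{TW01}. We know of no earlier exact or asymptotic solution of the dividend or tax problem with fBm input and $H\neq1/2$.

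We study both problems as $\delta\downarrow0$, the regime in which reserves are large and ruin is rare. Theorem \ref{ThmD} expands $V_\delta(u)$ for every $H$ and all sufficiently large $u$, and gives a strategy that attains the expansion. For $H\le1/2$ the additive error tends to zero. The leading term of the optimal reserve depends on the variance of the {\it prediction error} of $X$, whereas that of a constant barrier depends on the variance of $X$. Theorem \ref{ThmT} gives the minimal cost of adapted loss-carry-forward taxes to first order, with the initial capital chosen freely, and shows a phase transition in $H$.

The proof of Theorem \ref{ThmD} rests on the following observation. Although $S$ is not a semimartingale, $S$ minus a suitable forecast-dependent barrier is one, and it is locally close to a Brownian motion with drift. Moreover, the conditional probability of ruin is asymptotically an exponential function of the distance to that barrier. This permits a one-dimensional verification argument that covers all adapted strategies.

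The paper is organized as follows. Section 2 states the results and Section 3 proves them. The Appendix contains the uniform tail asymptotics for fBm given its past on which the proofs rely.

\section{Main Results}

Write $\Psi$ for the tail function of an $N(0,1)$ random variable, and
$$\mathcal H_{2H}=\lim_{T\to\IF}\frac1T\,\E\exp\Big(\sup_{t\in[0,T]}\big(\sqrt2X(t)-t^{2H}\big)\Big)\in(0,\IF)$$
for the {\it Pickands constant}. Throughout,
$$L=\log\frac1\delta,\qquad \beta=\frac1{2-2H},\qquad K=(1-H)\Big(\frac Hc\Big)^{\frac H{1-H}},$$
and for $w>0$
\begin{equation}\label{bw}
\bb(w)=K(4wL)^\beta=\max_{r\ge0}\big(2\sqrt{wL}\,r^H-cr\big).
\end{equation}
The {\it forecast} $P_t(r)=\E(X(t+r)-X(t)\mid\GG_t)$ is given by (see \cite{GN96,NP00})
\begin{equation}\label{pred}
P_t(r)=\frac{\cos\pi H}{\pi}\int_0^\IF\frac{r^{H+1/2}}{s^{H+1/2}(s+r)}\big(X(t-s)-X(t)\big)ds .
\end{equation}
Its error has variance $vr^{2H}$, where
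$$v=v_H=\frac{\Gamma(3/2-H)}{\Gamma(H+1/2)\Gamma(2-2H)}=\frac{2^{2H-1}\sqrt\pi}{\Gamma(1-H)\Gamma(H+1/2)} .$$
We have $v_{1/2}=1$, and $v_H<1$ otherwise because then $P_t\not\equiv0$. The function $v_H$ is strictly log-concave, with limits $1/2$ at $H=0$ and $0$ at $H=1$. Hence $v_H=1/2$ has a unique root $H^*\in(0,1)$, and $v_H<1/2$ exactly when $H>H^*$. Numerically, $H^*\approx0.857$.

For comparison we first recall the Brownian solution from \cite{JS95,AT97}.

\begin{theo}\label{ThmB}
Let $H=1/2$. The strategy $D(t)=(u+M(t)-b^*)^+$ is optimal, where
$$b^*=\frac1{\sqrt{c^2+2\delta}}\log\frac{\sqrt{c^2+2\delta}+c}{\sqrt{c^2+2\delta}-c}=\frac1c\log\frac{2c^2}\delta+o(1),\qquad\delta\downarrow0,$$
and $V_\delta(u)=u+c/\delta-b^*$ for $u\ge b^*$.
\end{theo}

We now define the barrier for general $H$ and small $\delta$. Put
$$\nu=\frac{(1-2H)(1+H)}{H(1-H)},\qquad A=\frac{\mathcal H_{2H}\,H^{3/2}}{(2v)^{1/(2H)}\sqrt{1-H}}\Big(\frac{c^2}{H^2v}\Big)^{\frac1{1-H}},$$
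and introduce a level $m$ and a time horizon $\varrho$ by
\begin{equation}\label{mrho}
m=\sqrt{4L+\nu\log(4L)+2\log A},\qquad \varrho=\Big(\frac{Hm\sqrt v}{c}\Big)^{\frac1{1-H}}.
\end{equation}
With primes denoting derivatives in $r$, let
\begin{equation}\label{barrier}
b(t)=\frac{c(1-H)}H\varrho+P_t(\varrho)+\frac{\varrho\,P_t'(\varrho)^2}{2c(1-H)},\qquad p_t(r)=\frac{P_t(\varrho r)}{\sqrt v\varrho^H}.
\end{equation}
Define $\tilde P_t,\tilde b(t),\tilde p_t$ by the same formulas with $X(s)$ replaced by $0$ for $s<0$. They use only the observations on $[0,t]$. Set
$$\ell=m^{1/10},\qquad T_\delta=e^{\sqrt L},\qquad \|p\|=\sup_{r>0}\frac{|p(r)|}{1+r}+\sup_{|\log r|\le1}\big(|p'(r)|+|p''(r)|\big),$$
and call a time $t$ {\it regular} if $t\ge T_\delta$ and $\|\tilde p_t\|\le\ell$. Our strategy reflects the surplus at $\tilde b$, and uses a high constant barrier at the rare times that are not regular:
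\begin{equation}\label{Dstar}
D^*(t)=\sup_{s\in[0,t]}\big(u+S(s)-\hat b(s)\big)^+,\qquad
\hat b(s)=\begin{cases}\tilde b(s),&\text{if $s$ is regular},\\ L^{2\beta},&\text{otherwise}.\end{cases}
\end{equation}

\begin{theo}\label{ThmD}
Let $H\in(0,1)$ and $c>0$. As $\delta\downarrow0$, uniformly in $u\ge K(3L)^\beta$,
\begin{equation}\label{main}
V_\delta(u)=u+\frac c\delta-Kv^\beta\left(4L+\nu\log(4L)+2\log A+\frac{(2H-1)^2}{4(1-H)^2}+o(1)\right)^{\beta},
\end{equation}
and $J_\delta(u,D^*)$ has the same expansion. The inequality ``$\le$'' in \eqref{main} holds uniformly in $u\ge0$.
\end{theo}

\noindent{\bf Remarks.} {\it a) The additive error in \eqref{main} is $o(L^{\beta-1})$, which is $o(1)$ for $H\le1/2$. For $H=1/2$ we have $\nu=0$, $A=4c^4$ and $K=1/(4c)$, in agreement with Theorem \ref{ThmB}.

b) Formula \eqref{barrier} is the formal second order expansion of $\sup_r(P_t(r)+m\sqrt vr^H-cr)$ around $r=\varrho$. Thus the strategy aims to keep the forecast surplus, at every horizon, $m$ standard errors above zero.}

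\medskip
We turn to taxes. Let $\DD$ be the class of all strategies. Let $\TT$ consist of the strategies
$$D(t)=\int_0^t\gamma(s)\,dM(s)$$
with a progressively measurable rate $\gamma(s)\in[0,1]$. Let $\SC\subset\TT$ be the subclass with $\gamma(s)=g(M(s))$ for a deterministic Borel function $g$, as in \cite{KZ09}. It contains all $\gamma$-reflections and all constant barriers at levels $b\ge u$. A barrier at $b<u$ has the same cost as with $u=b$.

\begin{theo}\label{ThmT}
Let $H\in(0,1)$ and $c>0$. For $\UU\in\{\SC,\TT,\DD\}$, as $\delta\downarrow0$,
$$\inf_{u\ge0,\,D\in\UU}C_\delta(u,D)=K\,(4w_\UU L)^\beta(1+o(1)),$$
where
$$w_\SC=1,\qquad
w_\TT=\begin{cases}1,&\text{if }H\le H^*,\\ \frac12+\sqrt{v(1-v)},&\text{if }H>H^*,\end{cases}\qquad w_\DD=v.$$
\end{theo}

\noindent{\bf Remarks.} {\it a) The ratio of the optimal cost to that of the best constant barrier tends to $v^\beta$. This limit is less than $1$ for every $H\ne1/2$. It is about $0.58$ for $H=0.75$ and about $0.0065$ for $H=0.9$.

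b) The phase transition has a simple explanation. Under a loss-carry-forward rule, profit that has been retained can never be paid out later. It therefore pays to react only to warnings so rare that they are unlikely to occur before time $1/\delta$. The most likely path to ruin under a constant barrier gives such a warning when the past explains more than half of the variance, that is, when $v<1/2$.

c) The lower bounds on the cost allow knowledge of the infinite past, while the strategies we construct use only $\{X(s),0\le s\le t\}$. Both theorems therefore hold for the natural filtration as well. We do not identify an exactly optimal strategy for fixed $\delta$.}

\section{Proofs}

Limits are taken as $\delta\downarrow0$ unless stated otherwise. We write $\CC$ for positive constants that depend only on $H$ and $c$ and may change from line to line. The symbol $O(\delta^\IF)$ means $O(\delta^n)$ for every $n$. Put
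$$\lambda=\frac m{\sqrt v\varrho^H},\qquad \mu=c\lambda=\frac{Hm^2}\varrho,\qquad \varpi=\Big(\frac\delta\mu\Big)^2.$$
Then $m\sim2\sqrt L$, and $\varrho,\lambda,\mu$ are constant multiples of powers of $m$. Formula \eqref{barrier} reads
\begin{equation}\label{lb}
\lambda b(t)=(1-H)m^2+mp_t(1)+\frac{p_t'(1)^2}{2H(1-H)}.
\end{equation}
By \eqref{mrho} we have $Am^\nu e^{-m^2/2}\sim\delta^2$, which is equivalent to
\begin{equation}\label{varpi}
\varpi\sim\frac{\mathcal H_{2H}}{(2v)^{1/(2H)}}\sqrt{\frac{2\pi}{H(1-H)}}\;m^{1/H-1}\Psi(m).
\end{equation}

We use the Mandelbrot--Van Ness representation \cite{MVN68,NP00}
\begin{equation}\label{MVN}
X(t)=\sqrt{2Hv}\int_\R\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)dB(s),
\end{equation}
in which the increments of the Brownian motion $B$ up to time $t$ generate $\GG_t$. It gives
\begin{equation}\label{dec}
X(t+r)-X(t)=P_t(r)+\sqrt v\,I_t(r),\qquad I_t(r)=\sqrt{2H}\int_t^{t+r}(t+r-s)^{H-1/2}dB(s).
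\end{equation}
The process $I_t$ is $H$-self-similar, has variance $r^{2H}$, and is independent of $\GG_t$. We need four lemmas.

\begin{lem}\label{LP}
The maps $t\mapsto p_t$ and $t\mapsto\tilde p_t$ are a.s.\ continuous for $\|\cdot\|$. For any interval $\Delta\subset[0,\IF)$ of length $\varrho$,
\begin{equation}\label{ptail}
\PP\Big(\sup_{t\in\Delta}\|p_t\|>x\Big)\le\CC e^{-x^2/\CC},\qquad x>0.
\end{equation}
Moreover, $\PP(\sup_{t\ge T_\delta}\|p_t-\tilde p_t\|>m^{-3})=O(\delta^\IF)$.
\end{lem}

\prooflem{LP} Let $k(r,s)=r^{H+1/2}s^{-H-1/2}(s+r)^{-1}$. Since $s+r\ge r^as^{1-a}$ for $a\in[0,1]$,
$$r^j|\partial_r^jk(r,s)|\le\CC k(r,s)\le\CC r^\theta s^{-1-\theta},\qquad j=0,1,2,\quad|\theta-H|\le1/2.$$
Use $\theta=H/2$ for $s\le1$ and $\theta=(1+H)/2$ for $s>1$. The paths of $X$ are locally H\"older of every order below $H$, and $|X(s)|=o(|s|^{H+\vn})$ at infinity. Dominated convergence in \eqref{pred} thus gives the continuity, and $\sup_{t\in[0,1]}\|P_t\|<\IF$ a.s. This supremum has a Gaussian tail by the Borell--TIS inequality. Self-similarity and stationarity of increments give \eqref{ptail}.

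Next, with $\theta=(1+H)/2$,
$$\|p_t-\tilde p_t\|\le\CC\varrho^{\theta-H}\zeta(t),\qquad\zeta(t)=\int_0^\IF\frac{|X(-s)|}{(t+s)^{1+\theta}}ds.$$
The function $\zeta$ decreases, $\zeta(t)$ has the law of $t^{H-\theta}\zeta(1)$, and the seminorm $\zeta(1)$ has a Gaussian tail. The last claim follows because $T_\delta$ grows faster than every power of $L$. \QED

\medskip
By this continuity and approximation with discrete stopping times, \eqref{dec} extends to any stopping time $\sigma$. On $\{\sigma<\IF\}$, the process $I_\sigma$ is then independent of $\GG_\sigma$ and has the law of $I_0$.

\begin{lem}\label{LT}
For fixed $a_1,a_2\in\R$ let $Z_s(r)=a_1P_s(r)+a_2\sqrt vI_s(r)$, and suppose that $v_Z=a_1^2(1-v)+a_2^2v>0$. Put
$$\kappa_Z(x)=\inf\{s\ge0:Z_s(r)>x+cr\text{ for some }r>0\}.$$
As $x\to\IF$, uniformly in $T\ge0$,
$$\PP(\kappa_Z(x)\le T)\le\Big(1+\frac Tx\Big)\exp\Big(-(1+o(1))\frac{(x/K)^{2-2H}}{2v_Z}\Big).$$
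In particular, for fixed $w>0$ and $x\sim\bb(w)$,
\begin{equation}\label{rough}
\PP(\kappa_Z(x)\le T_\delta)\le\delta^{2w/v_Z+o(1)},\qquad\E e^{-\delta\kappa_Z(x)}\le\delta^{2w/v_Z-1+o(1)}.
\end{equation}
\end{lem}

\prooflem{LT} Split the range of $s$ into intervals of length $x$. By scaling, each contributes at most
$$\PP\Big(\sup_{s\in[0,1],\,r>0}\frac{Z_s(r)}{1+cr}>x^{1-H}\Big).$$
This Gaussian field is a.s.\ bounded by Lemma \ref{LP} and \eqref{dec}, and its maximal variance is $v_ZK^{2-2H}$. The Borell--TIS inequality gives the first bound. For \eqref{rough}, note that $(\bb(w)/K)^{2-2H}=4wL$, and either take $T=T_\delta$ or integrate against $\delta e^{-\delta T}dT$. \QED

\medskip
Let $\Omega_\delta$ be the event that, for all $s\in[0,\delta^{-2}]$, $r\ge0$ and $t\ge T_\delta$,
\begin{equation}\label{Omega}
|X(s+r)-X(s)|\le\frac cL\max(r,T_\delta),\qquad S(s+r)-S(s)\ge-\frac{L^{2\beta}}2,\qquad\|p_t-\tilde p_t\|\le m^{-3}.
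\end{equation}
Write $\underline S(s)=\inf_{t\ge s}S(t)$. On $\Omega_\delta$ and for $s\le\delta^{-2}$, this infimum is attained in $[s,s+T_\delta]$. For a given pair $(u,D)$ and a process $\varphi$ we abbreviate
$$\av{\varphi}=\E\int_0^\tau\delta e^{-\delta t}\varphi(t)\,dt.$$

\begin{lem}\label{LC}
We have $\PP(\Omega_\delta^c)=O(\delta^\IF)$ and, uniformly in $(u,D)$,
$$C_\delta(u,D)=\av R+(1+o(1))\frac c\delta\,\E e^{-\delta\tau}+O(\delta^\IF).$$
\end{lem}

\prooflem{LC} For the first condition in \eqref{Omega}, split $[0,\delta^{-2}]$ into intervals of length $T_\delta$. After scaling, failure on one of them means that the a.s.\ finite variable $\sup_{s\in[0,1],r\ge0}|X(s+r)-X(s)|/\max(r,1)$ exceeds $cT_\delta^{1-H}/L$. By the Borell--TIS inequality this has probability $O(\delta^\IF)$. The second condition fails with probability at most $\delta^{-2}e^{-L^2/\CC}$ by Lemma \ref{LT}. The third is covered by Lemma \ref{LP}.

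Next, $J_\delta(u,D)=\E\int_0^\IF\delta e^{-\delta t}D(t\wedge\tau)dt$ and $u+c/\delta=\E\int_0^\IF\delta e^{-\delta t}(u+S(t))dt$. Since $R(\tau)=0$,
$$C_\delta(u,D)=\av R+\frac c\delta\E e^{-\delta\tau}-\E\int_\tau^\IF\delta e^{-\delta t}(X(t)-X(\tau))dt.$$
On $\Omega_\delta\cap\{\tau\le\delta^{-2}\}$ the last integral is at most $2ce^{-\delta\tau}/(L\delta)$ in absolute value. It is always bounded by $2\int_\tau^\IF\delta e^{-\delta t}\sup_{[0,t]}|X|\,dt$. By the Cauchy--Schwarz inequality, the events $\Omega_\delta^c$ and $\{\tau>\delta^{-2}\}$ therefore contribute $O(\delta^\IF)$. \QED

\begin{lem}\label{LG}
Let $G(t)=u+S(t)-b(t)$. Then
\begin{equation}\label{SDE}
-\lambda\,dG(t)=-\mu(1+\vn_1(t))\,dt+\sqrt{2\mu}\,(1+\vn_2(t))\,dB(t),
\end{equation}
where $\vn_1,\vn_2$ are adapted and $|\vn_1(t)|+|\vn_2(t)|\le\CC(1+\|p_t\|)^2/m$. The mean $\bar b=\E b(t)$ satisfies
\begin{equation}\label{bbar}
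\lambda\bar b=(1-H)m^2+\frac{(2H-1)^2}{8(1-H)^2}.
\end{equation}
\end{lem}

\prooflem{LG} We have $X(t)+P_t(\varrho)=\E(X(t+\varrho)\mid\GG_t)$ and, by \eqref{MVN},
$$P_t'(\varrho)=\sqrt{2Hv}\,(H-\tfrac12)\int_{-\IF}^t(t+\varrho-s)^{H-3/2}dB(s).$$
The stochastic Fubini theorem yields
\begin{align*}
d\big(X(t)+P_t(\varrho)\big)&=\sqrt{2Hv}\,\varrho^{H-1/2}dB(t)+P_t'(\varrho)\,dt,\\
dP_t'(\varrho)&=\sqrt{2Hv}\,(H-\tfrac12)\varrho^{H-3/2}dB(t)+P_t''(\varrho)\,dt.
\end{align*}
With $q_t=p_t'(1)$ these equations become
$$\lambda\,d\big(X(t)+P_t(\varrho)\big)=\sqrt{2\mu}\,dB(t)+\frac{\mu q_t}{Hm}dt,\qquad
dq_t=\frac{H-1/2}m\sqrt{2\mu}\,dB(t)+\frac{\mu p_t''(1)}{Hm^2}dt.$$
Now \eqref{SDE} follows from \eqref{lb} and It\^o's formula for $q_t^2$. Finally, $\E q_t^2=H(H-1/2)^2/(1-H)$, which gives \eqref{bbar}. \QED

\medskip
Let $\Pi(p,y)$ be the crossing probability defined in the Appendix. It is non-decreasing in $y$. For a stopping time $\sigma$ and a $\GG_\sigma$-measurable level $d$, formulas \eqref{lb}, \eqref{dec} and self-similarity give
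\begin{equation}\label{cond}
\PP\big(u+\underline S(\sigma)<d\mid\GG_\sigma\big)=\Pi\big(p_\sigma,\lambda(d-G(\sigma))\big)\quad\text{on }\{\sigma<\IF\}.
\end{equation}
By Theorem \ref{ThmA} and \eqref{varpi},
\begin{equation}\label{Pi}
\Pi(p,y)=\varpi e^y(1+o(1))\quad\text{uniformly in }\|p\|\le4\ell,\ |y|\le4\ell.
\end{equation}
We also have $(1-H)m^2/\lambda=K(vm^2)^\beta$ and $2\beta=1/(1-H)$. Hence, by \eqref{bbar}, the term subtracted in \eqref{main} equals $\bar b+o(1/\lambda)$. To prove Theorem \ref{ThmD} we must show that every strategy costs at least this much, and that $D^*$ costs no more.

\prooftheo{ThmD}{\bf: lower bound on the cost.}
Fix $\eta\in(0,1)$ and put $h=\eta/\lambda$. The error terms below may depend on $\eta$, but not on $(u,D)$. It suffices to consider pairs with $C_\delta(u,D)\le\bar b+1/\lambda$.

Replacing $D(t)$ by $h\lfloor D(t\wedge\tau)/h\rfloor$ does not advance ruin, and raises the cost by at most $h$. We may thus assume that $D$ takes values in $\{0,h,2h,\dots\}$, is constant after $\tau$, and has cost at most $\bar b+2/\lambda$. Lemma \ref{LC} then gives
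\begin{equation}\label{Zap}
\ZZ:=\frac\mu\delta\,\E e^{-\delta\tau}\le\CC m^2 .
\end{equation}
Define the scaled shortfall of the surplus from the barrier,
$$Y(t)=\lambda(b(t)-R(t))=\lambda(D(t)-G(t)).$$
We claim that, for $z\in\{0,1\}$,
\begin{equation}\label{claim}
\av Y\le z+(e^{-z}+o(1))\ZZ+o(1).
\end{equation}

\smallskip\noindent{\it Step 1: a test function.} Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\IF,1]$ and to $0$ on $[2,\IF)$. Let
$$f(y)=\int_{-\IF}^y(1+x-z)^+\chi(x/\ell)\,dx .$$
The derivative $f'$ is Lipschitz and piecewise smooth, and we put $f''(z-1)=0$. We have
$$0\le f\le\CC\ell^2,\qquad0\le f'(y)\le\min(e^{y-z},3\ell),\qquad|f''|\le\CC .$$
Moreover $f'(y)-f''(y)$ equals $0$ for $y\le z-1$ and $y-z$ for $z-1<y\le\ell$. Consequently
\begin{equation}\label{fy}
y\le z+f'(y)-f''(y)+\CC y\ind_{\{y>\ell\}},\qquad y\in\R.
\end{equation}
For $j\ge1$ let $\sigma_j=\inf\{t:D(t)\ge jh\}$. On $\{\sigma_j<\IF\}$ we have $\sigma_j\le\tau$, and we put
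$$y_j=\lambda(jh-G(\sigma_j)),\qquad\Delta_j=f(y_j)-f(y_j-\eta)\ge0.$$
Otherwise let $\Delta_j=0$. The jump of $f(Y)$ at a time $t\ge0$ is the sum of the $\Delta_j$ with $\sigma_j=t$.

Apply It\^o's formula to $e^{-\delta t}f(Y(t))$ on $[0,\tau]$, using \eqref{SDE}, take expectations and multiply by $\delta/\mu$. The terminal value and the term $-\delta f$ can be dropped because $f\ge0$. The initial value contributes at most $\CC\ell^2\delta/\mu$. By \eqref{ptail}, the terms containing $\vn_1,\vn_2$ contribute at most $\CC\ell/m$. Hence
\begin{equation}\label{ito}
\av{f'(Y)-f''(Y)}\le\frac\delta\mu\,\E\sum_{j\ge1}e^{-\delta\sigma_j}\Delta_j+o(1).
\end{equation}

\smallskip\noindent{\it Step 2: each payment carries a risk of ruin.} Let
$$E_j=\{\sigma_j<\IF,\ (j-1)h\le u+\underline S(\sigma_j)<jh\}.$$
These events are disjoint. Indeed, on $E_j$ there is a time $t\ge\sigma_j$ with $u+S(t)<jh$, so $\tau\le t$. If $i>j$ and $\sigma_i<\IF$, then $\sigma_i\le\tau\le t$ and $u+\underline S(\sigma_i)<(i-1)h$, so $E_i$ fails. On $E_j\cap\Omega_\delta\cap\{\sigma_j\le\delta^{-2}\}$ we can take $t\le\sigma_j+T_\delta$. Therefore
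\begin{equation}\label{Ej}
\E\sum_{j\ge1}e^{-\delta\sigma_j}\ind_{E_j}\le(1+o(1))\E e^{-\delta\tau}+O(\delta^\IF).
\end{equation}
If $\Delta_j>0$, then $-1<y_j<2\ell+1$. If also $\|p_{\sigma_j}\|\le\ell$, then \eqref{cond}, \eqref{Pi} and $f'(y)\le e^{y-z}$ give
\begin{equation}\label{Ej2}
\PP(E_j\mid\GG_{\sigma_j})=(1+o(1))\varpi(e^{y_j}-e^{y_j-\eta})\ge(1+o(1))\varpi e^z\Delta_j .
\end{equation}

To handle the payments with $\|p_{\sigma_j}\|>\ell$, let $\Sigma_k$ be the sum of all $\Delta_j$ with $\sigma_j\in[k\varrho,(k+1)\varrho)$. It\^o's formula expresses $\Sigma_k$ as an increment of $f(Y)$ minus a drift integral and a stochastic integral. Since $\mu\varrho=Hm^2$, it follows that $(\E\Sigma_k^2)^{1/2}\le\CC m^3$. By the Cauchy--Schwarz inequality and \eqref{ptail}, these payments contribute to the right side of \eqref{ito} at most
$$\frac\delta\mu\sum_{k\ge0}e^{-\delta k\varrho}\,\CC m^3e^{-\ell^2/\CC}\le\CC me^{-\ell^2/\CC}=o(1).$$
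As $\delta/(\mu\varpi)=\mu/\delta$, we conclude from \eqref{ito}--\eqref{Ej2} that
\begin{equation}\label{step2}
\av{f'(Y)-f''(Y)}\le(e^{-z}+o(1))\ZZ+o(1).
\end{equation}

\smallskip\noindent{\it Step 3: large values of $Y$.} For $t<\tau$ we have $Y(t)\le\lambda b(t)\le\CC(m+\|p_t\|)^2$. By \eqref{ptail}, the times with $\|p_t\|>\ell$ contribute $o(1)$ to $\av{Y\ind_{\{Y>\ell\}}}$. Consider the event
$$F_t=\{t<\tau,\ Y(t)>\ell,\ \|p_t\|\le\ell\}\in\GG_t.$$
Part $ii)$ of Theorem \ref{ThmA} with $y=\ell$, together with \eqref{varpi}, shows that
$$\PP(t<\tau\le t+2\varrho)\ge m^{-1/H}\varpi e^\ell\,\PP(F_t)$$
for small $\delta$. Integrating and using \eqref{Zap}, we obtain
$$\int_0^\IF\delta e^{-\delta t}\PP(F_t)\,dt\le\CC m^{1/H}e^{-\ell}\,\frac{\delta\varrho}\varpi\,\E e^{-\delta\tau}=\CC m^{1/H}e^{-\ell}\mu\varrho\ZZ=o(m^{-2}).$$
Thus $\av{Y\ind_{\{Y>\ell\}}}=o(1)$. With \eqref{fy} and \eqref{step2} this proves \eqref{claim}.

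\smallskip\noindent{\it Step 4: conclusion.} The Cauchy--Schwarz inequality and \eqref{Zap} give $\lambda|\av b-\bar b|\le\CC m^2(\E e^{-\delta\tau})^{1/2}=o(1)$. By Lemma \ref{LC} and \eqref{claim},
\begin{align*}
\lambda\big(C_\delta(u,D)-\bar b\big)&=-\av Y+(1+o(1))\ZZ+o(1)\\
&\ge-z+(1-e^{-z}+o(1))\ZZ+o(1).
\end{align*}
The left side is at most $2$, so the choice $z=1$ shows that $\ZZ=O(1)$. The choice $z=0$ then shows that the left side is at least $o(1)$. Undoing the rounding costs $\eta$, and $\eta$ was arbitrary. Hence $C_\delta(u,D)\ge\bar b+o(1/\lambda)$ uniformly in $u\ge0$ and $D$. \QED

\prooftheo{ThmD}{\bf: the cost of $D^*$.}
The regular times form a closed set, on which $0<\tilde b<L^{2\beta}$ for small $\delta$. So $\hat b$ is lower semicontinuous, the supremum in \eqref{Dstar} is attained, and $D^*$ is right-continuous. A jump of $D^*$ leaves the positive surplus $\hat b$. Thus $D^*$ is a strategy, and $R\le L^{2\beta}$.

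Capital above $L^{2\beta}$ is paid at time $0$ and does not affect the cost. We may therefore assume $\bb(3/4)\le u\le L^{2\beta}$. By \eqref{lb}, on $\Omega_\delta$ every regular time $t$ satisfies
\begin{equation}\label{close}
\|p_t\|\le2\ell,\qquad\lambda|b(t)-\tilde b(t)|\le1/m .
\end{equation}

\smallskip\noindent{\it Step 1: the cost of ruin.} Fix $\eta\in(0,1)$ and define $h,\sigma_j,y_j$ as above for $D=D^*$, which is now not stopped at $\tau$. Put $\sigma_0=0$, $E_0'=\{u+\underline S(0)<h\}$ and
$$E_j'=\{\sigma_j<\IF,\ jh\le u+\underline S(\sigma_j)<(j+1)h\},\qquad j\ge1.$$
Suppose that $R(t)<0$ and $ih\le D^*(t)<(i+1)h$. Then $\sigma_i\le t$ and $u+\underline S(\sigma_i)<(i+1)h$. For the least $j$ with $u+\underline S(\sigma_j)<(j+1)h$, the event $E_j'$ occurs and $\sigma_j\le t$.

By \eqref{rough}, $\PP(E_0')\le\delta^{3/2+o(1)}$. For $j\ge1$ we have $u+S(\sigma_j)-jh\ge\hat b(\sigma_j)$. On $E_j'\cap\Omega_\delta\cap\{\sigma_j\le\delta^{-2}\}$, the second condition in \eqref{Omega} thus forces $\sigma_j$ to be regular. Then, by \eqref{close}, the $\GG_{\sigma_j}$-measurable event
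$$F_j'=\{\sigma_j<\IF,\ \|p_{\sigma_j}\|\le2\ell,\ y_j\le1/m\}$$
occurs. On $F_j'$,
$$\PP(E_j'\mid\GG_{\sigma_j})=\Pi(p_{\sigma_j},y_j+\eta)-\Pi(p_{\sigma_j},y_j)\le\varpi(e^\eta-1+o(1)).$$
This follows from \eqref{Pi} when $y_j\ge-\ell$, and from \eqref{Pi} and monotonicity when $y_j<-\ell$. Since $D^*\le u+M$,
$$h\,\E\sum_{j\ge1}e^{-\delta\sigma_j}\le\E\int_0^\IF\delta e^{-\delta t}D^*(t)\,dt\le(1+o(1))\frac c\delta .$$
Altogether,
$$\E e^{-\delta\tau}\le\Big(\frac{e^\eta-1}\eta+o(1)\Big)\frac{\varpi\mu}\delta+\delta^{3/2+o(1)}.$$
The strategy does not depend on $\eta$. Letting $\eta\downarrow0$ gives
\begin{equation}\label{Zup}
\frac\mu\delta\,\E e^{-\delta\tau}\le1+o(1).
\end{equation}

\smallskip\noindent{\it Step 2: the cost of the reserve.} Fix $n\ge1$. For $t\ge T_\delta+\varrho$ let
$$\Lambda_t=\lambda\sup_{0\le s\le n}\big(G(t-s/\mu)-G(t)\big),\qquad N_t=\Omega_\delta\cap\Big\{\sup_{s\in[t-\varrho,t]}\|p_s\|\le\ell/2\Big\}\cap\{t<\tau\}.$$
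Note that $n/\mu\le\varrho$ for small $\delta$. On $N_t$ all times in $[t-\varrho,t]$ are regular, so \eqref{Dstar} and \eqref{close} give
$$\lambda R(t)\le\lambda b(t)-\Lambda_t+1/m .$$
By \eqref{SDE} and Doob's inequality, uniformly in $t$, the variable $\Lambda_t$ differs by $o(1)$ in $L^2$ from
$$\sup_{0\le s\le n}\big(\sqrt{2\mu}\,(B(t)-B(t-s/\mu))-s\big).$$
The latter has mean $e_n=\E\sup_{0\le s\le n}(\sqrt2B(s)-s)$. We have $e_n\uparrow1$, because the supremum over all $s\ge0$ is a unit exponential variable.

By \eqref{ptail} and \eqref{Zup}, $\int_{T_\delta+\varrho}^\IF\delta e^{-\delta t}\PP(N_t^c)dt$ decays faster than every power of $m$. So does $\delta(T_\delta+\varrho)$. Using $R\le L^{2\beta}$ on the exceptional sets, and the Cauchy--Schwarz inequality, we find
$$\lambda\av R\le\lambda\bar b-e_n+o(1).$$
Let $n\to\IF$ and combine this with \eqref{Zup} and Lemma \ref{LC}. The result is $\lambda C_\delta(u,D^*)\le\lambda\bar b+o(1)$, as required. \QED

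\prooftheo{ThmT}{\bf.}
The case $\UU=\DD$ follows from Theorem \ref{ThmD}. For $D\in\TT$ the process $U=u+M-D$ is continuous and non-decreasing, and
\begin{equation}\label{U}
R(t)=U(t)-(M(t)-S(t))\le U(t),\qquad\E(M(t)-S(t))\le\E\sup_{r\ge0}(X(r)-cr)<\IF.
\end{equation}

\smallskip\noindent{\it Lower bounds.} Let $\UU\in\{\SC,\TT\}$ and fix $w\in(1/2,w_\UU)$. Put $x=\bb(w)$ and $\Theta=1/(\delta L)$. Let $r$ be the maximizer in \eqref{bw}, so that $x+cr=2\sqrt{wL}\,r^H$ and $r$ is a constant multiple of $L^\beta$. We need only consider pairs $(u,D)$ with cost at most $2\bb(1)$. For these, Lemma \ref{LC} gives
\begin{equation}\label{small}
\E e^{-\delta\tau}\le\delta^{1+o(1)},\qquad\PP(\tau\le2\Theta)\le\delta^{1+o(1)}.
\end{equation}
We shall show that, uniformly over such pairs,
\begin{equation}\label{goal}
\PP(U(2\Theta)\le x)\to0.
\end{equation}
Then \eqref{U} and \eqref{small} yield
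$$\av R\ge\int_{2\Theta}^\IF\delta e^{-\delta t}\big(x\,\PP(U(2\Theta)>x,\tau>t)-\CC\big)dt=(1+o(1))\bb(w),$$
and the lower bound follows from Lemma \ref{LC} on letting $w\uparrow w_\UU$.

Let first $D\in\SC$. Then $U=\phi(M)$ for a deterministic non-decreasing function $\phi$. On $\Omega_\delta$ we have $M(\Theta)\le3c\Theta/2\le M(2\Theta)$. It is thus enough to show that $\phi(3c\Theta/2)>x$ for small $\delta$.

Suppose not. Then on $\Omega_\delta$ we have $R\le x$ throughout $[0,\Theta]$, and each of the events
$$\{X(iLr+r)-X(iLr)>x+cr\},\qquad i=0,1,\dots,\lfloor\Theta/(Lr)\rfloor,$$
implies $\tau\le2\Theta$. There are $\delta^{-1+o(1)}$ such events, each of probability $\delta^{2w+o(1)}$. The correlations between the increments tend to zero uniformly, so each pair of events has probability at most $\delta^{4w+o(1)}$. Since $w>1/2$, Bonferroni's inequality gives $\PP(\tau\le2\Theta)\ge\delta^{2w-1+o(1)}$. This contradicts \eqref{small}, because $w<1$.

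Now let $D\in\TT$. For $H=1/2$ the lower bound is contained in Theorem \ref{ThmD}, so assume $v<1$. An elementary maximization shows that
$$\sqrt{w_\TT}=\max\big\{\sqrt{1-v}\,y+\sqrt v\,z:\ y,z\ge0,\ y^2+z^2\le1,\ y^2\le1/2\big\}.$$
We can therefore fix $y,z,\vn>0$ with
$$\sqrt{1-v}\,y+\sqrt v\,z>\sqrt w,\qquad2y^2+\vn<1,\qquad2y^2+2z^2+\vn<2.$$
The variables $\xi_i=P_{ir}(r)/(\sqrt{1-v}\,r^H)$ form a stationary standard Gaussian sequence whose law does not depend on $\delta$. By \eqref{MVN} it is a moving average of white noise with a square integrable kernel, so its correlations tend to zero. For such a sequence $\max_{i\le k}\xi_i/\sqrt{2\log k}\to1$ in probability \cite{Pic67}.

Call $ir$ a {\it warning time} if $\xi_i\ge2y\sqrt L$. A block of $\lceil\delta^{-2y^2-\vn}\rceil$ consecutive indices contains a warning with probability tending to $1$. By Markov's inequality, with probability tending to $1$ at least half of the successive blocks in $[0,\Theta]$ contain one. There are then at least $\delta^{-1+2y^2+\vn+o(1)}$ warning times in $[0,\Theta]$.

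Suppose that $ir<\tau$ is a warning time and $U(ir)\le x$. By \eqref{dec}, ruin occurs in $(ir,(i+1)r]$ whenever $I_{ir}(r)\ge2z\sqrt L\,r^H$. The last event is independent of $\GG_{ir}$ and has probability $\delta^{2z^2+o(1)}$. Summing over these disjoint intervals, and using $\PP(\tau\le\Theta)\to0$, we get
$$\PP(\tau\le2\Theta)\ge\delta^{2y^2+2z^2+\vn-1+o(1)}\big(\PP(U(2\Theta)\le x)-o(1)\big).$$
The exponent has a limit below $1$, so \eqref{small} implies \eqref{goal}.

\smallskip\noindent{\it Upper bounds.} Write $Z^0_s(r)=X(s+r)-X(s)$, so that $v_{Z^0}=1$. For $w>1$ take $u=\bb(w)$ and $\gamma\equiv1$. Then $R\le u$ and $\tau\ge\kappa_{Z^0}(u)$, so $\E e^{-\delta\tau}=o(\delta)$ by \eqref{rough}. By Lemma \ref{LC} the cost is at most $\bb(w)+o(1)$. Letting $w\downarrow1$ settles the class $\SC$, and also the class $\TT$ when $H\le H^*$.

Let $H>H^*$ and put $\vartheta=\sqrt{1-v}/(\sqrt v+\sqrt{1-v})$. Then $\vartheta>1/2$ and
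$$\frac{1-v}{\vartheta^2}=\frac v{(1-\vartheta)^2}=2w_\TT.$$
Fix $w>w_\TT$ and $\vn>0$ with $(1+\vn)^2w_\TT<w$. Take $u=x=\bb(w)$, and define the alarm time
$$\sigma=\inf\{t\ge T_\delta:\tilde P_t(r)>\vartheta(x+cr)\text{ for some }r>0\}.$$
Use the rate $\gamma=1$ up to time $\sigma$, then $\gamma=0$ until $U$ reaches $L^{2\beta}$, and $\gamma=1$ from then on. We apply Lemma \ref{LT} to the fields
$$Z^1_s=(1+\vn)\frac{P_s}\vartheta,\qquad Z^2_s=\frac{1+\vn}2\Big(\frac{P_s}\vartheta+\frac{\sqrt vI_s}{1-\vartheta}\Big),$$
for which $v_{Z^1}=2(1+\vn)^2w_\TT<2w$ and $v_{Z^2}=(1+\vn)^2w_\TT<w$.

On $\Omega_\delta$ we have $|P_t(r)-\tilde P_t(r)|\le o(1)(x+cr)$ uniformly in $t\ge T_\delta$ and $r>0$. Hence $\sigma\ge\kappa_{Z^1}(x)$ on $\Omega_\delta$. By \eqref{rough}, $\E e^{-\delta\sigma}$ is bounded by a positive power of $\delta$, and so
$$\av R\le x+L^{2\beta}\E e^{-\delta\sigma}=x+o(1).$$

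Suppose now that $\Omega_\delta$ occurs and $R(t)<0$ for some $t\le\delta^{-2}$. Let $s$ be the first time at which $D(s)=D(t)$, and put $r=t-s$. Then $S(s)=M(s)$, whence $R(s)=U(s)$ and $Z^0_s(r)>U(s)+cr$. If $s>\sigma$, then $U(s)=L^{2\beta}$, which is excluded by \eqref{Omega}. Thus $s\le\sigma$ and $Z^0_s(r)>x+cr$.

If moreover $s>T_\delta$, then $P_s(r)\le(\vartheta+o(1))(x+cr)$. Since $\vartheta>1/2$, this gives, for small $\delta$,
$$Z^2_s(r)=\frac{1+\vn}2\left(\frac{Z^0_s(r)}{1-\vartheta}-\Big(\frac1{1-\vartheta}-\frac1\vartheta\Big)P_s(r)\right)>x+cr.$$
Consequently, by \eqref{rough} and $w>1/2$,
$$\E e^{-\delta\tau}\le\PP(\kappa_{Z^0}(x)\le T_\delta)+\E e^{-\delta\kappa_{Z^2}(x)}+O(\delta^\IF)=o(\delta).$$
By Lemma \ref{LC} the cost is at most $\bb(w)+o(1)$. Letting $w\downarrow w_\TT$ finishes the proof. \QED

\section{Appendix: Ruin Asymptotics Given the Past}

Let $I=I_0$ be the process in \eqref{dec}, let $m$ be a large parameter, and put $\ell=m^{1/10}$. For a deterministic function $p\in C^2(0,\IF)$ and $y\in\R$ define
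$$g_{p,y}(r)=m(1-H+Hr)+p(1)-p(r)+\frac1m\Big(\frac{p'(1)^2}{2H(1-H)}-y\Big),$$
$$\Pi(p,y)=\PP\big(I(r)>g_{p,y}(r)\text{ for some }r>0\big).$$
The next result is a conditional counterpart of the ruin asymptotics of \cite{HP99}, uniform in the forecast.

\begin{theo}\label{ThmA}
As $m\to\IF$, uniformly in $\|p\|\le4\ell$ and $|y|\le4\ell$,

\smallskip
i) $\displaystyle\Pi(p,y)=\frac{\mathcal H_{2H}}{(2v)^{1/(2H)}}\sqrt{\frac{2\pi}{H(1-H)}}\;m^{1/H-1}\Psi(m)\,e^y(1+o(1))$;

\smallskip
ii) $\PP\big(I(r)>g_{p,y}(r)\text{ for some }r\in(0,2]\big)\ge\Psi(m)e^y(1+o(1))$.
\end{theo}

\prooftheo{ThmA}{\bf.}
The process $\xi(s)=e^{-Hs}I(e^s)$ is stationary Gaussian with unit variance, and its correlation is less than $1$ at every non-zero lag. We have $\sqrt vI=X-P_0$, and $P_0$ is differentiable in mean square on $(0,\IF)$. Therefore
$$\E\,\xi(0)\xi(s)=1-\frac{|s|^{2H}}{2v}(1+o(1)),\qquad s\to0.$$
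We apply Pickands' theorem to $\xi$, and Piterbarg's theorem to $\xi(s)/(1+as^2)$; see Theorems D.2 and D.3 in \cite{Pit96}. For fixed $a>0$ and $x\to\IF$ they give
\begin{align}
\PP\Big(\sup_{s\in[0,1]}\xi(s)>x\Big)&\le\CC x^{1/H}\Psi(x),\label{D2}\\
\PP\big(\xi(s)>x(1+as^2)\text{ for some }|s|\le1\big)&\sim\frac{\mathcal H_{2H}}{(2v)^{1/(2H)}}\sqrt{\frac\pi a}\;x^{1/H-1}\Psi(x).\label{D3}
\end{align}
By \eqref{D2}, the range $|s|\le1$ in \eqref{D3} may be replaced by any subinterval containing $\{|s|\le x^{-3/4}/2\}$.

Put $a=H(1-H)/2$. Then $\Pi(p,y)$ is the probability that $\xi$ exceeds somewhere the function
$$\bar g(s)=m\psi(s)+e^{-Hs}\Big(p(1)-p(e^s)+\frac{p'(1)^2}{4am}-\frac ym\Big),\qquad\psi(s)=(1-H)e^{-Hs}+He^{(1-H)s}.$$
The function $\psi$ is strictly convex, and $\psi(s)=1+as^2+O(|s|^3)$ near $0$.

We first discard the region $|s|\ge m^{-3/4}$. For $m^{-3/4}\le|s|\le1$, the second term of $\bar g$ is $O(\ell|s|+\ell^2/m)=o(ms^2)$. For $|s|\ge1$ it is $O(\ell)\psi(s)$. Hence there is $a_0>0$ such that, for large $m$,
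$$\bar g(s)\ge m\big(1+a_0\min(s^2,|s|)\big),\qquad|s|\ge m^{-3/4}.$$
Summing \eqref{D2} over unit intervals, we see that a crossing in this region has probability at most
$$\CC m^{1/H}\Psi(m)e^{-a_0\sqrt m}=o\big(\Psi(m)e^{-4\ell}\big),$$
which is negligible.

For $|s|\le m^{-3/4}$, Taylor's formula gives
\begin{align*}
\bar g(s)&=m+ams^2-p'(1)s+\frac{p'(1)^2}{4am}-\frac ym+O\Big(m|s|^3+\ell s^2+\frac{\ell^2|s|}m\Big)\\
&=m-\frac ym+am(s-s_*)^2+O(m^{-5/4}),
\end{align*}
where $s_*=p'(1)/(2am)=o(m^{-3/4})$. Put $x_\pm=m-y/m\pm\CC m^{-5/4}$. For fixed $\vn\in(0,a)$ and large $m$,
$$x_-\big(1+(a-\vn)(s-s_*)^2\big)\le\bar g(s)\le x_+\big(1+(a+\vn)(s-s_*)^2\big),\qquad|s|\le m^{-3/4}.$$
Stationarity of $\xi$ removes the shift $s_*$, so \eqref{D3} applies to both bounds. Uniformly in $|y|\le4\ell$ we have $x_\pm\sim m$ and $\Psi(x_\pm)\sim\Psi(m)e^y$. Letting $\vn\downarrow0$ proves $i)$. For $ii)$ it suffices to consider the single point $r=e^{s_*}\le2$, where $\bar g(s_*)\le x_+$. \QED

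\end{document}
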